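# Exact Formulations of Adaptive Triangle-Listing Work: Superexponential Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The work of the adaptive triangle lister depends on a vertex order. For a graph with $n$ vertices and $m$ edges, Mirsohi, Gorgi and Hajihashemi minimize this work by a mixed-integer program with $2m$ binary variables. Their program stays exact when the edges receive nonnegative weights in the objective. We determine how far such a program can be compressed in the worst case. On explicit graphs, every formulation with $p$ binary variables and $s$ inequalities that is exact for all such weights satisfies $2^p(s+1)\ge n^{\Omega(n)}$. A linear formulation therefore needs $n^{\Omega(n)}$ inequalities, and a formulation of size $2^{o(n\log n)}$ needs $\Omega(n\log n)$ binary variables. Both bounds are tight up to the hidden constants. The same lower bound holds for the unweighted work when the graph enters only through the objective. In contrast, the two non-adaptive listing costs have linear formulations of size $n2^{n-1}$ in both models. The proofs use no complexity assumption. They embed a parity problem on $\Omega(n\log n)$ bits into the orders of $n$ vertices.

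## 1 Introduction

Forward triangle listers orient a graph along a vertex order and intersect the two forward neighborhoods at every edge [4]. A non-adaptive lister always scans the neighborhood of the earlier endpoint, or always that of the later one [3]. The adaptive lister scans whichever is smaller [2]. We show that this small change makes the choice of the order superexponentially hard to express by linear inequalities.

**Problem.** Let $G=(V,E)$ be a simple graph with $n$ vertices and $m$ edges. For an order $\pi$ of $V$, let $d^+_\pi(v)$ count the neighbors that follow $v$. Given weights $c\in\mathbb R_{\ge0}^E$, put
$$\Lambda_{G,c}(\pi)=\sum_{uv\in E}c_{uv}\min\{d^+_\pi(u),d^+_\pi(v)\}.$$
Unit weights give the *work* $\Lambda_G(\pi)$, the number of membership tests made by the adaptive lister. We ask how many inequalities and binary variables an exact program for minimizing it must have.

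**Prior work and open questions.** Mirsohi, Gorgi and Hajihashemi [1] proved that the work is concave on the polytope of fractional out-degree vectors. They derived an exact program with $2m$ binary variables and no acyclicity constraints, and they strengthened it with valid cuts. This raises two questions. How many of the binary variables are needed? And can $2^{O(n)}$ cuts, possibly in additional variables, replace them all? The NP-hardness construction of [1] cannot rule this out, since its graphs have $O(n)$ edges and hence only $2^{O(n)}$ orientations.

**Our results.** We use two models, defined in Section 3. A *weighted formulation* may depend on $G$ in any way and must be exact for all $c\ge0$. The program of [1] is one. A *uniform formulation* need only handle unit weights, but its feasible set depends on $n$ alone. Write $p$ for the number of binary variables and $s$ for the number of inequalities.

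1. **Weighted formulations.** There are explicit graphs on which $2^p(s+1)\ge n^{\Omega(n)}$. At polynomial size, the $2m$ binary variables of [1] can be reduced to $O(n\log n)$, and on these graphs no further (Proposition 1, Theorem 5, Corollary 6).
2. **Unit weights.** Every uniform formulation of the work also has $2^p(s+1)\ge n^{\Omega(n)}$ (Theorem 7).
3. **The effect of adaptivity.** In both models, the worst-case size of a smallest linear formulation is $n^{\Theta(n)}$ for the adaptive cost and at most $n2^{n-1}$ for the non-adaptive costs (Proposition 1 with Theorems 5 and 7).

These are bounds on formulations. We make no claim about the running time of general algorithms.

## 2 Related Work

**Ordering problems.** Lécuyer et al. [3] proved that both non-adaptive costs are NP-hard to minimize. Like many layout costs, they admit dynamic programming over vertex subsets [5]. Running-time bounds of the form $n^{\Omega(n)}$ were derived from the Exponential Time Hypothesis for ordering constraints of arity four [6] and for subgraph isomorphism [7]. Refutations of that hypothesis were reported in 2026 (see [8, 9]), and we do not use it. We do borrow two devices from those reductions: products of threshold indicators [6], and guessing how often each value occurs [7].

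**Formulation size.** Yannakakis [10] related the size of linear programs to nonnegative rank. Our definition of a formulation follows [11, 12]. Bounds of the form $2^{\Omega(n)}$ are known for cuts [13] and perfect matchings [14] on $n$ vertices. Cevallos, Weltge and Zenklusen [15] proved nearly linear lower bounds on the number of integer variables for such problems, and they allow general integers, which we do not. Our upper bound on binary variables is the standard logarithmic encoding [16].

**Parity arguments.** Theorem 3 adapts the method of Rothvoß [14] and of Göös, Jain and Watson [17]. The comparison of inputs with one, three and more violated constraints, the use of routes, and the count of intersecting families come from those papers. The information-theoretic accounting follows [17, 18, 19]. For parity systems on $N$ bits, [17] gives $2^{\Omega(N/\log N)}$. With $N=\Theta(n\log n)$ this loses exactly the factor we are after. We avoid the loss by using nodes of large degree, routes of constant length, and a quadratic penalty that the work can express.

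## 3 Formulations of the Ordering Problem

A *program* is a polyhedron given by $s$ inequalities and any number of equations, with $p$ of its variables restricted to $\{0,1\}$. It is *linear* if $p=0$. It *formulates* a family of costs on orders if there are a feasible point $\omega_\pi$ for every order $\pi$ and an affine objective $\hat f$ for every cost $f$ such that
$$\hat f(\omega_\pi)=f(\pi)\ \text{ for all }\pi,\qquad \min_{\omega\text{ feasible}}\hat f(\omega)=\min_\pi f(\pi).$$
Coefficients are arbitrary reals, and nothing has to be efficiently computable. A *weighted formulation of $G$* formulates $\{\Lambda_{G,c}:c\ge0\}$. A *uniform formulation* formulates $\{\Lambda_G:V(G)=[n]\}$. Some family is necessary, since a single cost $f$ is formulated by the one inequality $\omega\ge\min f$.

The program of [1, Eq. (2)] divides each edge fractionally between its endpoints. It writes the total share $x_v$ of a vertex of degree $d(v)$ as a sum of binaries $y_{v,1}\ge\dots\ge y_{v,d(v)}$, and it imposes $w_{uv,i}\ge\max\{0,y_{u,i}+y_{v,i}-1\}$. For given $x$, the least value of $\sum_{e}c_e\sum_iw_{e,i}$ is $\sum_{uv}c_{uv}\min\{x_u,x_v\}$. This function is concave. By [1, Corollary 3], a concave function on $\mathbb R^V$ attains its minimum over the share vectors at some $d^+_\pi$. Hence the program is a weighted formulation.

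**Proposition 1 (Upper bounds).**

(a) *Every family of costs has a linear formulation with $n!$ inequalities.*

(b) *Every graph has a weighted formulation of polynomial size with $\sum_v\lceil\log_2(d(v)+1)\rceil$ binary variables.*

(c) *One linear program with $n2^{n-1}$ inequalities formulates both non-adaptive costs, $\sum_{u\to v}c_{uv}d^+_\pi(u)$ and $\sum_{u\to v}c_{uv}d^+_\pi(v)$, for all graphs on $[n]$ and all weights. Here $u\to v$ ranges over the edges, with $u$ earlier.*

The *nonnegative rank* $\operatorname{rk}_+$ of a matrix is the least number of nonnegative rank-one matrices that sum to it. We use the following form of Yannakakis's argument.

**Lemma 2 (Factorization).** *Suppose a program formulates a family of costs, and let $\mu_f\le\min_\pi f(\pi)$ for each cost $f$. Then the matrix $(f(\pi)-\mu_f)_{f,\pi}$ has nonnegative rank at most $2^p(s+1)$.*

Appendix A proves both statements.

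## 4 Parity on Routable Networks

A *network* consists of a set of *nodes*, a subset $\mathcal V_0$ of at least five *terminals*, and $k$ *cells*. Each cell $j$ has a vector $\gamma_j$ indexed by the nodes, with two entries in $\{-1,1\}$ and all others zero. It *meets* those two nodes. Write $\mathbf 1_U$ for the indicator vector of $U$.

The network is *$\lambda$-routable* if each pair $e$ of terminals has a *route* of at most $\lambda$ cells whose vectors sum to $\mathbf 1_e$, and each cell lies on at most $\lambda|\mathcal V_0|^2/k$ routes.

Fix a word length $b$. A column $z$ of the *parity matrix* assigns a word $z_j\in\{0,1\}^b$ to each cell. A row $(a,h)$ consists of such an assignment $a$ and an integer vector $h$ on the nodes with odd sum. We also require $|h_\nu|\le1+b\deg(\nu)$, where $\deg(\nu)$ counts the cells meeting $\nu$. The entry is
$$S_{a,h}(z)=\|r\|_2^2-1,\qquad r=\sum_j\langle a_j,z_j\rangle\gamma_j-h.\tag{1}$$
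The integer vector $r$ has odd sum, so $S\ge0$.

**Theorem 3 (Parity matrix).** *For every $\lambda$ there is $\delta>0$ such that $\operatorname{rk}_+S\ge2^{\delta bk}$ for every $\lambda$-routable network and every $b\ge90$.*

*Proof idea.* Suppose $r$ is the indicator of five terminals, so $S=4$. Switching off one of their ten routes gives $S=2$. Switching off the routes of two disjoint pairs gives $S=0$. A rank-one term can therefore be positive for at most four of the ten pairs. Since $10\cdot2>4\cdot4$, the terms must carry information about the routes. Appendix B adds this information over all $bk$ bits.

To store a column in an order, we partition the cells into *lists* and give each list as many *tokens* as it has cells. A *placement* $\tau$ maps the tokens of each list bijectively to its cells. Once every token is labeled by a word, a placement defines a column $z$, and we write $S_{a,h}(\tau)$ for its entries.

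**Corollary 4 (Placements).** *In the setting of Theorem 3, suppose every list has at least $2^b$ cells. Then for some labeling, the matrix $(S_{a,h}(\tau))$ has nonnegative rank at least $2^{(\delta b-2)k}$.*

## 5 Embedding Parity in Orders

Both embeddings use $O(k)$ vertices and words of length $\Omega(\log k)$.

### 5.1 One graph, all weights

**Theorem 5 (Weighted formulations).** *There is $\varepsilon>0$ such that, for every sufficiently large $n$, one can construct in polynomial time an $n$-vertex graph whose weighted formulations all satisfy $2^p(s+1)\ge n^{\varepsilon n}$.*

*Proof sketch.* Each token becomes four vertices whose forward degrees record its cell. Large weights force these degrees to describe a placement. A second difference of the minimum function tests whether two tokens meet the same node. The lists are residue classes modulo distinct primes, so this test also identifies the node. Hence (1) is a weighted work up to a constant (Appendix C).

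**Corollary 6 (Limits of the exact program).** *On these graphs, every weighted formulation with $2^{o(n\log n)}$ inequalities has $\Omega(n\log n)$ binary variables. Every linear description of the convex hull of the feasible set of [1, Eq. (2)], even with additional variables, has $n^{\Omega(n)}$ inequalities.*

The first claim is immediate. The second holds because such a description is a weighted formulation with $p=0$.

### 5.2 All graphs, unit weights

**Theorem 7 (Uniform formulations).** *There is $\varepsilon>0$ such that, for every sufficiently large $n$, all uniform formulations satisfy $2^p(s+1)\ge n^{\varepsilon n}$.*

*Proof sketch.* The work of $\pi$ is the minimum of $\langle d^+_\pi,Y\rangle$ over the out-degree vectors $Y$ of all orientations. A single vertex thus contributes a product of two counts, and we expand (1) into $O(k)$ such products. Shared auxiliary vertices take over the role of the large weights. The graph depends only on the row, and the order only on the placement (Appendix D).

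## 6 Conclusion

Concavity removes the acyclicity constraints from the ordering problem, but it does not lead to a single-exponential linear formulation. In both models, listing all orders is optimal in the worst case, up to a constant in the exponent. For weighted formulations of polynomial size, the worst-case number of binary variables is $\Theta(n\log n)$.

**Limitations.** Our constants are very small, and the hard graphs are dense. The theorems do not cover general integer variables, semidefinite constraints, or solvers that choose cuts and branches after seeing the objective.

**Future directions.** At maximum degree $\Delta$, Proposition 1(b) uses $O(n\log(\Delta+1))$ binary variables. We do not know whether this is optimal for sparse graphs. We also do not know whether $O(n)$ general integer variables suffice at polynomial size.

## Appendix A. Proofs for Section 3

**Proposition 1.** (a) Use the simplex with one coordinate for each order.

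(b) In the program of [1], relax the $y_{v,i}$ to $[0,1]$ and set $y_{v,0}=1$ and $y_{v,d(v)+1}=0$. The differences $y_{v,i}-y_{v,i+1}$ form a probability distribution on $i\in\{0,\dots,d(v)\}$. For each binary digit of $i$, equate its expectation to a new binary variable. These equations can be satisfied exactly when the distribution is a point mass, that is, when all $y_{v,i}$ are binary.

(c) Take the polytope of unit flows from $\emptyset$ to $V$ along the $n2^{n-1}$ arcs $U\to U\cup\{v\}$ of the subset lattice. Its vertices are the orders. For the first cost, charge such an arc $|N(v)\setminus U|\sum_{u\in N(v)\setminus U}c_{uv}$, where $N(v)$ is the neighborhood of $v$. For the second, sum over $N(v)\cap U$ instead. ∎

**Lemma 2.** Group the orders by the binary coordinates of $\omega_\pi$. For one group, fixing these coordinates leaves a nonempty polyhedron on which $\hat f-\mu_f\ge0$. By Farkas's lemma, $\hat f-\mu_f$ agrees on that polyhedron with a nonnegative combination of the constant $1$ and the $s$ slacks. So the columns of the group have nonnegative rank at most $s+1$. There are at most $2^p$ groups. ∎

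## Appendix B. The Parity Matrix

**Theorem 3.** Let $S_{a,h}(z)=\sum_{l=1}^{N}P_l(a,h)Q_l(z)$ with $P_l,Q_l\ge0$. A *coordinate* $i$ is a cell together with a bit position, and $\gamma_i$ denotes the vector of that cell. For a pair $e$ of terminals, let $J_e$ be its route, taken at one uniformly random bit position. Then $1\le|J_e|\le\lambda$ and $\sum_{i\in J_e}\gamma_i=\mathbf 1_e$.

*The experiment.* Independently choose a uniform triple $H$ of terminals and, for each coordinate, a uniform type $\theta_i\in\{A,B,C\}$ and a uniform bit $\xi_i$. Set $(a_i,z_i)$ to $(\xi_i,0)$, $(0,\xi_i)$ or $(1,1)$ for types $A$, $B$ and $C$, respectively. Put
$$h=\sum_{i:\,\theta_i=C}\gamma_i-\mathbf 1_H.$$
Then $(a,h)$ is a row, $r=\mathbf 1_H$ and $S=2$. Let the random index $\Pi$ equal $l$ with probability $P_l(a,h)Q_l(z)/2$.

For fixed $\theta$, $H$ and a nonempty set $J$ of coordinates, let $D(\theta,H,J)$ be the total variation distance between the laws of $\Pi$ given $\xi_J\equiv0$ and given $\xi_J\equiv1$. We estimate $\mathbb E D^2$ when $J=J_e$ for a uniform pair $e$ disjoint from $H$.

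*Upper bound.* Fix $\theta$ and $H$, and measure information in nats. Each of the two conditioning events has probability at least $2^{-\lambda}$. Pinsker's inequality and the triangle inequality give $I(\Pi;\xi_J)\ge2^{-\lambda}D^2$. Since the bits are independent, the chain rule gives
$$I(\Pi;\xi_J)\le\sum_{i\in J}I(\Pi;\xi_i\mid\xi_{<i}),\qquad \sum_iI(\Pi;\xi_i\mid\xi_{<i})\le\ln N.$$
At least $|\mathcal V_0|^2/25$ pairs avoid $H$, so a given coordinate lies in $J_e$ with probability at most $25\lambda/(bk)$. Therefore
$$\mathbb E D^2\le\frac{25\lambda2^\lambda\ln N}{bk}.\tag{2}$$

*Five terminals.* Fix a set $W$ of five terminals and pairwise disjoint sets $J_e$ for its ten pairs. Fix types $\theta^0$ that equal $C$ on all ten sets, and put $h=\sum_{\theta^0_i=C}\gamma_i-\mathbf 1_W$. Obtain $\theta^{e,A}$ and $\theta^{e,B}$ by changing the types on $J_e$ to $A$ and to $B$. With $H=W\setminus e$, both produce this same $h$.

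Draw $a$ and $z$ according to $\theta^0$; they are independent. Let $p_l=\mathbb E P_l(a,h)$ and $q_l=\mathbb E Q_l(z)$. Define $p_l^e$ and $q_l^e$ in the same way after setting the entries on $J_e$ to zero. By (1),
$$\sum_lp_lq_l=4,\qquad\sum_lp_l^eq_l^e=2,\qquad\sum_lp_l^eq_l^{e'}=0\quad\text{if }e\cap e'=\emptyset.$$
For each $l$, the pairs with $p_l^eq_l^e>0$ therefore intersect pairwise. They form a star or a triangle in $K_5$, so there are at most four. Comparing with the product $\min\{p_l,p^e_l\}\min\{q_l,q^e_l\}$ shows that
$$p_l^eq_l^e\le p_lq_l+|p_l^e-p_l|\,q_l^e+p_l^e\,|q_l^e-q_l|.\tag{3}$$

Under $(\theta^{e,A},W\setminus e,J_e)$, the two laws compared by $D$ are $(p^e_lq^e_l/2)_l$ and $(p_lq^e_l/2)_l$. Under $\theta^{e,B}$ they are $(p^e_lq^e_l/2)_l$ and $(p^e_lq_l/2)_l$. Summing (3) over all $(l,e)$ with positive left side gives
$$20\le16+4\sum_{e\subset W}\ \sum_{T\in\{A,B\}}D(\theta^{e,T},W\setminus e,J_e).$$
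These twenty distances sum to at least $1$, so their squares sum to at least $1/20$.

*Lower bound.* Now choose $W$ and $\theta$ uniformly, and choose the ten sets $J_e$ independently. For a uniform pair $e\subset W$, the triple $(\theta,W\setminus e,J_e)$ has the law used in (2). With probability at least $1-45/b\ge1/2$, the ten bit positions are distinct, so the sets are disjoint. Condition on $W$, on such sets, and on the types outside them. Then $\theta$ equals each of the twenty vectors $\theta^{e,T}$ with probability at least $3^{-10\lambda}$. Hence
$$\mathbb E D^2\ge\tfrac1{10}\cdot\tfrac12\cdot3^{-10\lambda}\cdot\tfrac1{20}.$$
Together with (2), this proves the theorem. ∎

**Corollary 4.** Order the words, and order the tokens of each list. Every column $z$ arises from a placement under some labeling that is nondecreasing on each list. A list of size $d\ge2^b$ has $\binom{d+2^b-1}{d}\le4^d$ such labelings. So at most $4^k$ labelings cover all columns. Nonnegative rank is subadditive over a cover of the columns, and the claim follows from Theorem 3. ∎

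## Appendix C. Weighted Formulations

**Theorem 5.** *The network.* Let $\ell$ be large and $L=\ell^2$. The nodes are the integers in $[0,4L]$, and the terminals are $0,\dots,L-1$. Assign to the indices $g=1,\dots,2\ell$ the following pairs $(\sigma_g,\epsilon_g)$ of a shift and a sign:
$$(2L+i,\,+1)\quad(0\le i<\ell),\qquad(2L-j\ell,\,-1)\quad(0\le j<\ell).$$
All shifts exceed $L$. For each $g$ and each terminal $t$ there is a cell $(g,t)$ with vector $\mathbf 1_{t}+\epsilon_g\mathbf 1_{t+\sigma_g}$. Thus $k=2\ell^3$.

For terminals $t<t'$, write $t'-t=i+j\ell$ with $0\le i,j<\ell$. Their route consists of the positive cell at $t$ with shift $2L+i$ and the negative cell at $t'$ with shift $2L-j\ell$. The entries at the common non-terminal cancel. Each cell lies on at most $\ell$ routes, so the network is $2$-routable.

By the prime number theorem we may choose distinct primes $q_g\in(\ell,\ell^{3/2}]$. For each $g$, split the cells $(g,t)$ into lists by the residue of $t$ modulo $q_g$. Each list has at least $\lfloor\sqrt\ell\rfloor$ cells. Put $b=\lfloor\frac12\log_2\ell\rfloor$ and fix the labeling of Corollary 4. We write a placement as $\tau(u)=(g,t(u))$.

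*Expanding a row.* A token $u$ of index $g$ contributes to $r$ at the nodes $t(u)+o$ for $o\in\{0,\sigma_g\}$, by amounts that depend only on $u$ and $t(u)$. Distinct tokens of the same index never contribute at the same node.

Take tokens $u,u'$ of different indices $g,g'$, and fix $o\in\{0,\sigma_g\}$ and $o'\in\{0,\sigma_{g'}\}$. A common value $t(u)+o=t(u')+o'$ has prescribed residues modulo $q_g$ and $q_{g'}$, and it lies in a fixed interval of $L<q_gq_{g'}$ integers. So at most one common value is possible, and the product of the two contributions there is a fixed number. It follows that $S_{a,h}(\tau)$ is a constant, plus functions of single values $t(u)$, plus a linear combination of the indicators
$$\mathbf 1[\,t(u)+o=t(u')+o'\,]\qquad(g\ne g').\tag{4}$$

*The graph.* The *core* consists of blocks $0,1,\dots,2\ell$, with all edges between different blocks.

- Block $0$ is an independent set of *rulers* numbered $0,\dots,16L$.
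- Block $g\ge1$ has four vertices $(u,o)$, $o\in\{0,1,\sigma_g,\sigma_g+1\}$, for each of its $L$ tokens. Two of its vertices are adjacent when they belong to different tokens.

Let $m_0=8\ell L$. The core has $n_0=m_0+16L+1$ vertices. Add $2n_0$ independent vertices called *sinks*. Join ruler $i$ to $i$ sinks, and join the vertex $(u,o)$ of block $g$ to $4Lg+4o\le n_0$ sinks. Finally add two adjacent vertices $w,w'$, join both to all sinks, and join $w$ to the whole core. The graph has $\Theta(\ell^3)$ vertices and does not depend on the labeling.

*Forcing a placement.* Call a set $\mathcal O$ of orders *exposed* if it is the set of minimizers of $\Lambda_{G,c}$ for some $c\ge0$. If $c'\ge0$ and $M$ is large, then the minimizers of $\Lambda_{G,Mc+c'}$ are the minimizers of $\Lambda_{G,c'}$ within $\mathcal O$. We use this to restrict the orders in three steps, writing $x=d^+_\pi$.

First, put weight one on the edges from $w$ and $w'$ to the sinks. One of $x_w,x_{w'}$ is positive, so the cost is zero exactly when all sinks have forward degree zero.

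Second, in these orders $x_w\ge2n_0\ge x_v$ for each core vertex $v$. Give the edge $wv$ weight $g+1$ when $v$ is in block $g$. Up to a constant, the cost charges each edge among $w$ and the core to its earlier endpoint, at price $0$ for $w$ and $g+1$ for block $g$. It is minimal exactly when $w$ precedes the core and the blocks appear in increasing order. Then ruler $i$ has forward degree $m_0+i$, and
$$x_{(u,o)}=m_0+4o+\bar x_{(u,o)}\in[m_0,m_0+16L],$$
where $\bar x$ is the forward degree inside the block. The ruler edges at a token vertex $v$ have costs $\min\{x_v,m_0+i\}$. Up to constants, their linear combinations give all functions of $x_v$ on this range, and their nonnegative combinations give all nondecreasing concave functions.

Third, use the ruler edges to charge each $v=(u,o)$ the nondecreasing concave function
$$L\bar x_v+\min_{t}\,(2t^2-t\bar x_v),$$
where $t$ ranges over the terminals in the list of $u$. The sum of $\bar x_v$ over a block is constant. For any choice of values $t_v$ in one block, let $U_i=\{v:t_v\ge i\}$ for $1\le i<L$. Then
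$$\sum_v(2t_v^2-t_v\bar x_v)=\sum_i\Big((4i-2)|U_i|-\sum_{v\in U_i}\bar x_v\Big).$$
The inner sum is at most the number of block edges meeting $U_i$. The block is $(4L-4)$-regular. The set $U_i$ spans at least $(|U_i|^2-4|U_i|)/2$ edges, with equality exactly when it is a union of whole tokens. So the $i$-th term is at least
$$\tfrac12|U_i|^2-4(L-i)|U_i|\ge-8(L-i)^2.$$
Equality holds throughout exactly when each $U_i$ consists of $L-i$ whole tokens and precedes the rest of the block. This says that the values $t_v$ form a placement and the tokens appear by decreasing $t$.

We have found an exposed set $\mathcal O$ in which every order satisfies
$$x_{(u,o)}=m_0+4\,(t(u)+o)$$
for some placement, and every placement occurs.

*Reading a row.* For integers $\alpha,\beta$,
$$\mathbf 1[\alpha=\beta]=\min\{\alpha+1,\beta+1\}-\min\{\alpha+1,\beta\}-\min\{\alpha,\beta+1\}+\min\{\alpha,\beta\}.$$
On $\mathcal O$, each indicator (4) is therefore a combination of the costs of four edges between blocks. The functions of single values $t(u)$ are supplied by ruler edges. So $S_{a,h}$ is, up to a constant, a real combination of the costs of edges between blocks.

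The sum of all these edge costs is constant on $\mathcal O$, because the multiset of forward degrees in each block is fixed. Adding a large multiple of that sum makes the coefficients nonnegative. Adding a large multiple of the weights that expose $\mathcal O$ then gives $c\ge0$ and a number $\mu$ such that $\Lambda_{G,c}=\mu+S_{a,h}$ on $\mathcal O$ and the minimum of $\Lambda_{G,c}$ is attained in $\mathcal O$. As $S\ge0$, we have $\mu\le\min\Lambda_{G,c}$.

Lemma 2 and Corollary 4 give $2^p(s+1)\ge2^{\Omega(\ell^3\log\ell)}$. For a given $n$, take the largest $\ell$ that fits and add isolated vertices. ∎

## Appendix D. Uniform Formulations

**Theorem 7.** *The network.* Let $R=2^b$ be large and $q=R^3$. The nodes are the strings of length $21$ over $q$ letters, and all are terminals. Each ordered pair $(\nu,\nu')$ differing in one letter has two cells, with vectors $\mathbf 1_\nu-\mathbf 1_{\nu'}$ and $\mathbf 1_\nu+\mathbf 1_{\nu'}$. Thus $k=42(q-1)q^{21}=\Theta(R^{66})$, and fewer than $84q$ cells meet a node.

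To route a pair, change the lexicographically smaller string into the other from left to right. Use a cell of the second form at the last step and of the first form at all other steps. One step determines all but $20$ letters of the two strings, so each cell lies on at most $q^{20}$ routes. The network is $42$-routable.

Split the cells into lists of size $R$. Number the cells of each list by *levels* $0,\dots,\rho$, where $\rho=R-1$. Fix the labeling of Corollary 4 and a row $(a,h)$. Constants below may depend on this row.

For a set $A$ of tokens and $0\le i\le R$, let $F_A(i)$ count the tokens of $A$ placed at level at least $i$. Group the terms of $r_\nu+h_\nu$ by the level $i$ of the cell, the bit position, and the sign of the cell at $\nu$. Each group counts the tokens of some fixed set $A$ at level $i$, which is $F_A(i)-F_A(i+1)$. Hence $r_\nu+h_\nu$ is a sum of $4Rb$ terms $\pm F_A(i)$. The signs and thresholds do not depend on the row. Each $A$ lies in the set $T_\nu$ of tokens whose list has a cell meeting $\nu$.

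*The core.* Each token $u$ has three *copies* $u^0,u^1,u^2$. Copies of different tokens of the same list are adjacent. A *profile* $t$ gives each copy $v$ a level $t_v$, and with it a position
$$(\xi_v,\eta_v)=(\xi_v^0+\rho-t_v,\ \eta_v^0+t_v).$$
Here $(\xi^0_v,\eta^0_v)$ is $(R,R)$, $(2R,R)$ and $(R,2R)$ for $u^0$, $u^1$ and $u^2$, respectively. A profile is *proper* if the copies of each token have equal levels and these levels form a placement.

For each product $\pm F_A(i)F_{A'}(j)$ in the expansion of $(r_\nu+h_\nu)^2$, add a *counter* vertex. Let $B=A'$ if the sign is negative, and $B=T_\nu\setminus A'$ otherwise. The counter is adjacent to $u^1$ for $u\in A$ and to $u^2$ for $u\in B$. Its position is fixed at
$$(\xi,\eta)=(R+\rho-j+\tfrac12,\ R+i-\tfrac12).$$
For large $R$ there are at most $k$ counters, and the core has maximum degree at most $R^5$.

A pair of orientations of the core, with out-degree vectors $x$ and $y$, *follows* $t$ if the first directs each edge out of an endpoint of least $\eta$, and the second out of an endpoint of least $\xi$. We need two identities for such pairs.

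*First identity.* For every profile,
$$\langle x,\eta\rangle+\langle y,\xi\rangle=P(t)+\sum_vg_v(t_v)+\text{const},\tag{5}$$
where $P$ is a sum of one penalty per list. A penalty is zero if the profile is proper on its list, and at least $\frac12$ otherwise.

To see this, write the left side as the sum of $\min\eta+\min\xi$ over the edges. At a counter, or between copies with different base values, each minimum depends on a single level. Between copies with the same base value, it equals $\min\{t_v,t_{v'}\}$ up to linear terms. In one list, the sets with a common base value consist of the copies $\{0,1\}$ and $\{2\}$ for $\eta$, and $\{0,2\}$ and $\{1\}$ for $\xi$.

Take such a set with $\kappa\in\{1,2\}$ copies per token. Let $U_i$ be its vertices of level at least $i$, and let $s_i$ count the tokens that $U_i$ splits within the set. Then $U_i$ spans $(|U_i|^2-\kappa|U_i|+s_i)/2$ edges. Up to a constant and functions of single levels, the sum of $\min\{t_v,t_{v'}\}$ over the edges of the set is therefore
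$$\frac12\sum_{i=1}^{\rho}\Big(\big(|U_i|-\kappa(R-i)\big)^2+s_i\Big).$$
The sum of these four expressions is the penalty. The remaining functions $g_v$ take values in $\frac12\mathbb Z$ of size $O(R^6)$.

*Second identity.* For a proper profile with placement $\tau$,
$$\langle x,y\rangle=S_{a,h}(\tau)+\sum_vg'_v(t_v)+\text{const}.\tag{6}$$
Indeed, adjacent vertices now differ in both coordinates. For a copy $v$, both $x_v$ and $y_v$ are determined by $t_v$. A counter contributes
$$\big(F_A(i)+|B|\big)\big(|A|+|B|-F_B(j)\big).$$
Since $F_{T_\nu}(j)$ is constant, this is its signed product up to terms affine in the counts. The terms $-2h_\nu(r_\nu+h_\nu)$ of $S$ are also linear in the counts. Each token occurs in $O(R^5)$ of these linear terms, with coefficients $O(R^5)$. So the $g'_v$ take integer values of size $O(R^{10})$.

Put $K=R^{20}$ and $f_v=-Kg_v-g'_v$. These are integers of size $O(KR^6)$.

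*The graph.* Add a complete bipartite graph with $M=20k$ *sources* and $M$ *sinks*. For each integer *height* $\theta\in[1,3KR]$, add $K$ *first rulers*, each adjacent to $\theta$ sources and $10KR$ sinks. Also add $K$ *second rulers*, each adjacent to $\theta$ sinks and $10KR$ sources.

Join a counter to $K\xi$ sinks and $K\eta$ sources. Join a copy $v$ to $K(\xi^0_v-\rho)$ sinks and $K(\eta^0_v-\rho)$ sources. For each *step* $i=1,\dots,\rho$, also join $v$ to

- the $K$ second rulers of height $K(\xi^0_v+i-\frac12)$, and
- $K$ first rulers whose heights are within $R^{7}$ of the *nominal* height $K(\eta^0_v+i-\frac12)$ and sum to $K^2(\eta^0_v+i-\frac12)+f_v(i)-f_v(i-1)$.

Two consecutive heights suffice for the last choice. The resulting graph $G$ has $\Theta(k)$ vertices, and its vertex set does not depend on the row.

*Standard pairs.* Let $X,Y$ be the out-degree vectors of two orientations of $G$. In $\langle X,Y\rangle$, each edge pays the $X$-value of its tail in the second orientation. Hence
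$$\Lambda_G(\pi)=\min_Y\langle d^+_\pi,Y\rangle.\tag{7}$$
A profile and two orientations of the core extend to a *standard pair* as follows.

- In the first orientation, edges leave the sources and enter the sinks. A copy $v$ points to all its second rulers and to its first rulers of steps $i>t_v$.
- In the second, edges leave the sinks and enter the sources. A copy points to all its first rulers and to its second rulers of steps $i>\rho-t_v$.

The other edges between copies and rulers point to the copy. Then $X=K\xi+x$ and $Y=K\eta+y$ on the core. Sources and sinks contribute nothing. The core contributes $O(kR^{42})$, and each of the $6R^{41}$ rulers contributes $O(kR^{21})$. So $\langle X,Y\rangle\le k^2$.

Now take a pair that minimizes $\langle X,Y\rangle$ among all pairs of orientations. Its first orientation directs every edge out of an endpoint of least $Y$, and its second out of an endpoint of least $X$. Otherwise one reversal would improve it. We show in three steps that it may be assumed standard and following a proper profile.

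*Sources and sinks.* We have $\langle X,Y\rangle\le M^2/100$. In the first orientation, at least half the edges of the complete bipartite graph leave one of its sides. So at least $M/3$ vertices of that side have $X\ge M/4$. Their $Y$-values sum to at most $M/25$. Every vertex of the other side therefore has $Y\ge M/3-M/25\ge M/4$. The $X$-values of that other side then sum to at most $M/25$, and so every vertex of the first side has $X\ge M/4$.

After exchanging the orientations if necessary, all sources have $X\ge M/4$ and all sinks have $Y\ge M/4$. Every other vertex has degree below $M/4$. It must point to its sinks in the first orientation and to its sources in the second. Orienting all edges at sources and sinks in the standard way now increases no term of $\langle X,Y\rangle$, so we assume this.

*Rulers.* A copy has degree below $10KR$. It therefore points to all its first rulers in the second orientation, and to all its second rulers in the first. So the height of a first ruler is its $Y$-value, and that of a second ruler is its $X$-value.

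Suppose a copy $v$ points to $\alpha$ first rulers in the first orientation and to $\beta$ second rulers in the second. By minimality these are its highest rulers. The terms that depend on $(\alpha,\beta)$ are
$$(K\xi^0_v+\alpha+x_v)(K\eta^0_v+\beta+y_v),$$
the sum of its $K\rho-\alpha$ lowest first heights, and the sum of its $K\rho-\beta$ lowest second heights.

Let $\chi(j)=j'(K-j')/2$, where $j'=j\bmod K$. The $j$ lowest nominal first heights sum to $K\eta_v^0j+j^2/2+\chi(j)$, and likewise for the second heights with $\xi^0_v$. With nominal heights and $x_v=y_v=0$, the terms above thus add up to a constant plus
$$\Psi(\alpha,\beta)=\tfrac12(\alpha+\beta-K\rho)^2+\chi(\alpha)+\chi(\beta).$$
The omitted part changes by at most $2R^{7}$ when $\alpha$ or $\beta$ changes by one.

The zeros of $\Psi$ are the standard choices $(K(\rho-t),Kt)$. We claim that $\Psi$ is at least $K/(16R)$ times the $\ell_1$-distance to the nearest zero. Round $\alpha$ and $\beta$ to nearest multiples of $K$, at total distance $d$. Then $\Psi\ge Kd/4$, which suffices if the rounded point is a zero. Otherwise $d\ge K/2$ or $|\alpha+\beta-K\rho|\ge K/2$. Then $\Psi\ge K^2/8$, while every zero is within distance $2KR$. This proves the claim.

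Since $K/(16R)>2R^7$, the minimizing pair is standard. The same calculation shows that every standard pair has value
$$\text{const}+K\big(\langle x,\eta\rangle+\langle y,\xi\rangle\big)+\langle x,y\rangle+\sum_vf_v(t_v).$$

*Lists.* Unequal coordinates differ by at least $\frac12$, and $K/2>R^5$. So the minimizing pair follows its profile. By (5), every standard pair that follows its profile has value
$$\text{const}+KP(t)+\langle x,y\rangle-\sum_vg'_v(t_v).$$
Suppose the profile is not proper on some list. Make it proper there, and reorient the at most $3R^6$ core edges at that list to follow it. The term $KP$ drops by at least $K/2$, while the other terms change by $O(R^{11})$. This contradicts minimality.

By (6), there is a constant $\mu$ such that the standard pair following a placement $\tau$ has value $\mu+S_{a,h}(\tau)$. The minimum has this form and $S\ge0$. So (7) gives $\mu\le\min_\pi\Lambda_G(\pi)$.

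*The orders.* For a placement $\tau$, let $\pi_\tau$ begin with the sources. Next come the core vertices and the first rulers, sorted together by increasing $K\eta$ or height, with ties broken by vertex name. The second rulers follow, and the sinks come last. This order does not depend on the row.

It induces the first orientation of the standard pair following $\tau$. The second orientation of that pair directs each edge out of an endpoint of least $X$. Indeed:

- sinks have $X=0$, and sources have $X\ge M$;
- first rulers have $X\ge10KR$, and second rulers have $X$ equal to their height;
- core vertices have $K\xi\le X<K(\xi+\frac12)$.

Hence $\Lambda_G(\pi_\tau)=\mu+S_{a,h}(\tau)$. Lemma 2 and Corollary 4 give $2^p(s+1)\ge2^{(\delta b-2)k}$, where $b=\Theta(\log k)$. For a given $n$, take the largest $b$ that fits and add isolated vertices. Then $k=\Theta(n)$, and the theorem follows. ∎
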